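# Learning Half-Spaces in Parallel by Matching Matrices of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel time needed to learn a half-space with margin $\gamma$ in $d$ dimensions under an arbitrary distribution. Known algorithms take time that grows as a fixed power of $1/\gamma$ or of $d$. We show that this power can be made arbitrarily small. For every $c>0$, polynomially many processors suffice for time $\gamma^{-c}$, and also for time $d^{c}\log(1/\gamma)$, up to logarithmic factors. Quasi-polynomially many processors suffice for polylogarithmic time. The learner is improper and uses only exact linear algebra.

## 1. Introduction

A half-space can be learned from separable data in polynomial time, but the standard methods are sequential. The Perceptron and boosting make on the order of $1/\gamma^2$ updates, each depending on the previous one. Long & Servedio (2013) asked whether this is necessary: can a $\gamma$-margin half-space be learned with $\mathrm{poly}(d,1/\gamma)$ processors in time $\mathrm{poly}(\log d,\log(1/\gamma))$? They achieved time $\tilde O(1/\gamma)+O(\log d)$.

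Later advances in convex optimization improve the exponent. The acceleration scheme of Carmon et al. (2020) solves such problems with about $\gamma^{-2/3}$ linear systems. The interior point method of Lee & Sidford (2014) uses about $\sqrt d\,\log(1/\gamma)$ of them. Each system can be solved in polylogarithmic parallel time. To our knowledge, all previous bounds contain a fixed power of $1/\gamma$ or of $d$, even if quasi-polynomially many processors are allowed.

We show that no fixed power is necessary. For every $k$ we give a learner whose parallel time is about $d^{1/k}\log(1/\gamma)$, and whose number of processors is polynomial in $d^k$ and $\log(1/\gamma)$. A random projection then replaces $d$ by about $1/\gamma^2$. The question of Long and Servedio therefore has a positive answer if either requirement is relaxed: the time to $\gamma^{-c}$ for an arbitrary $c>0$, or the number of processors to quasi-polynomial. We do not obtain polylogarithmic time and polynomially many processors together.

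The starting point is that a bounded predictor must agree with the labels if it matches their correlation with a function whose sign is the label. For a linear function, the correlation has to be matched to polynomially small error, and gradient methods take polynomially many steps to do this. We use instead a difference of two squared polynomials, one of which is noticeably larger than the other at each relevant point. It is then enough to match a matrix of moments coarsely, in spectral norm. The number of steps this takes is only logarithmic in the size of the matrix.

### 1.1. More Related Work

Vitter & Lin (1992) introduced parallel PAC learning. Section 4 discusses their hardness result and the lower bounds for parallel boosting and optimization. Dagan & Feldman (2020) ask how many rounds of access to the data are needed for linear classification in distributed models. A bound on rounds places no limit on the computation between rounds, whereas we count all computation.

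Our proof combines several known tools. The polynomial in Lemma 3.1 is of the kind introduced by Newman (1964). Such polynomials were used for sign representation by Beigel et al. (1995), and for sequential learning by Klivans et al. (2004) and Klivans & Servedio (2008). Sherstov (2013) studied the regime of low degree and small advantage.

That a bounded function with the right first moments is close to the target half-space goes back to Chow (1961). De et al. (2014) made this algorithmic, building on the iterative construction of Trevisan et al. (2009). Matrix potentials that converge in logarithmically many steps are familiar from Arora & Kale (2007) and, in robust estimation, from Dong et al. (2019). We reweight examples as in AdaBoost (Freund & Schapire, 1997). Rescaling examples to remove a polynomial dependence on the margin is an idea found in Blum et al. (1998) and Forster (2002).

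## 2. Setting

Let $\mathcal D$ be a distribution over pairs $(x,y)$, where $x$ is in the unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. We say that $\mathcal D$, or a sample, has *margin* $\gamma$ if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ on its support. A bias term can be handled by adding a coordinate.

The learner is given $d\ge2$, parameters $\gamma,\epsilon,\delta\in(0,1/2]$, and independent examples. With probability at least $1-\delta$ it must output a predictor whose misclassification error is at most $\epsilon$. The predictor need not be a half-space. Logarithms are to base two, $\mathrm{sign}(0)=1$, and a "power of two" may have a negative exponent.

Time and processors refer to a PRAM charged for bit operations. Consider rational matrices of total bit length $S$. Their sums, products, powers with exponent at most $S$, characteristic polynomials and signs of entries can be computed exactly with $\mathrm{poly}(S)$ processors in time $(\log S)^{O(1)}$ (Csanky, 1976; Borodin et al., 1983; Berkowitz, 1984).

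The same holds for the pseudo-inverse $B^+$ of a symmetric matrix $B$. If the characteristic polynomial is $t^j(c+tR(t))$ with $c\ne0$, then each nonzero eigenvalue $t$ satisfies $1/t=-R(t)/c$, so $B^+=B\,R(B)^2/c^2$.

We write $\|A\|_p$ for the Schatten norm. For symmetric $A$ and even $p$ it equals $(\mathrm{tr}\,A^p)^{1/p}$. We use the following inequality, valid for $p\ge2$ (Ball et al., 1994):

$$\|A+E\|_p^2+\|A-E\|_p^2\le 2\|A\|_p^2+2(p-1)\|E\|_p^2. \tag{1}$$

## 3. Parallel Time Guarantee

Our main result is the following. All hidden constants and exponents are absolute, and in particular do not depend on $k$.

**Theorem 1.** *Let $k\ge1$ be an integer and $M=d^k\log(1/\gamma)\log(1/\delta)/\epsilon$. Distributions with margin $\gamma$ can be learned with $\mathrm{poly}(M)$ examples and processors in time*

$$d^{1/k}\cdot\log(1/\gamma)\cdot(\log M)^{O(1)} .$$

*The predictor can be evaluated with $\mathrm{poly}(M)$ processors in time $(\log M)^{O(1)}$.*

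When the dimension is large, the margin can take its place.

**Theorem 2.** *For a randomized learner, Theorem 1 holds with $d$ replaced, both in $M$ and in the time bound, by*

$$d'=O\!\left(k^2\gamma^{-2}\log\frac1{\gamma\epsilon\delta}\right).$$

*The cost is an extra factor $\mathrm{poly}(d)$ in processors and an additive $(\log(dM))^{O(1)}$ in time.*

We now describe the learner on a fixed sample of $m$ examples. Generalization is treated in Section 5.

### 3.1. Boosting when a difference of squares fits the labels

Suppose the examples are represented by feature vectors $\phi_1,\dots,\phi_m\in\mathbb R^N$. Let $p$ be the smallest even integer that is at least $\max\{2,\log N\}$. The first procedure takes positive weights $q_i$ and an integer $T$.

**Match.** Set $B=\sum_i q_i\phi_i\phi_i^\top$ and $A_0=0$. For $\tau=1,\dots,T$, set

$$h_\tau(\phi)=\mathrm{sign}\big(\phi^\top(B^+A_{\tau-1})^{p-1}B^+\phi\big),\qquad A_\tau=A_{\tau-1}+\sum_i q_i\big(y_i-h_\tau(\phi_i)\big)\phi_i\phi_i^\top .$$

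Return $g=\frac1T\sum_\tau h_\tau$.

We call one iteration a *step*. The function $g$ takes values in $[-1,1]$, and it imitates the labels against every sum of squares, up to a relative error.

**Proposition 3.** *For every positive semidefinite matrix $U$,*

$$\Big|\sum_i q_i\big(y_i-g(\phi_i)\big)\,\phi_i^\top U\phi_i\Big|\le\sqrt{\frac{32p}{T}}\;\sum_i q_i\,\phi_i^\top U\phi_i .$$

The second procedure takes positive weights $\mu_i$ summing to one, a number $r\in(0,1]$, and an integer $n$.

**Boost.** Set $T=\lceil4608\,p/r^2\rceil$, $\lambda=(1+1/T)^T$ and $q^{(0)}=\mu$. For $t=0,\dots,n-1$, let $g_t$ be the output of Match on the weights $q^{(t)}$, and set

$$q_i^{(t+1)}=q_i^{(t)}\,\lambda^{-y_ig_t(\phi_i)} .$$

Return $H=\mathrm{sign}(\sum_t g_t)$.

**Theorem 4.** *Let $U,V$ be positive semidefinite, and put*

$$a_i=\phi_i^\top U\phi_i,\qquad b_i=\phi_i^\top V\phi_i,\qquad P_i=y_i(a_i-b_i).$$

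*Suppose that for some $\sigma\ge0$ and all $i$,*

$$P_i\ge0\qquad\text{and}\qquad r(a_i+b_i)\le P_i+\sigma. \tag{2}$$

*Then the output of Boost satisfies*

$$\sum_{i:\,H(\phi_i)\ne y_i}\mu_iP_i\;\le\;2^{-n}\sum_i\mu_iP_i+e^n\sigma .$$

The matrices $U$ and $V$ are not given to the algorithm, and their norms play no role. When $\sigma=0$, the number of steps needed to fit the sample is polynomial in $1/r$ but only logarithmic in the range of the values $P_i$.

### 3.2. Bounds for Half-Spaces

For a half-space, Newman's construction gives (2) with a large value of $r$.

**Lemma 3.1.** *Let $r\in(0,1)$ and $\pi(v)=\prod_{j=1}^{\ell}(v+r^{2j-1})$. For $v\in[0,1]$, put $a=\pi(v)^2$ and $b=\pi(-v)^2$. Then:*

1. *$b\le a$ and $v^{2\ell}\le a\le4^\ell$.*
2. *If $v\ge r^{2\ell}$, then $b\le\big(\frac{1-r}{1+r}\big)^2a$ and $a-b\ge r(a+b)$.*
3. *If $v\le r^{2\ell}$, then $a+b\le2(4r^{2\ell})^\ell$.*

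Applying the lemma directly would require $r^{2\ell}\le\gamma$. To depend on $\gamma$ only logarithmically, we work in stages. Each stage rescales the examples, and only needs to classify those whose rescaled margin is at least about $1/\sqrt d$.

Let $r$ be the largest power of two with $r^{2k}\le1/(256d)$, and set

$$\theta=r^k,\qquad \ell=5k,\qquad n=4\ell\log(1/\theta),\qquad J=\lfloor\log(m/\gamma^2)\rfloor+1. \tag{3}$$

Let $\phi(z)$ list the monomials in $z\in\mathbb R^d$ of degree at most $\ell$, so that $N\le(d+1)^{5k}$.

**Learn.** Start with $\omega_i=1$ for all $i$. For $j=1,\dots,J$:

1. Set $C=\sum_i\omega_ix_ix_i^\top$. Let $s(x)$ be the smallest power of two with $s(x)^2\ge x^\top C^+x$. If $x^\top C^+x=0$, let $s(x)=1$.
2. Run Boost with parameters $r,n$ on the features $\phi(x_i/s(x_i))$, with weights $\mu_i$ proportional to $\omega_is(x_i)^2$. If it returns $H$, define $H_j(x)=H(\phi(x/s(x)))$.
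3. Multiply each $\omega_i$ by $4^{-y_iH_j(x_i)}$.

Return $\mathrm{sign}(\sum_jH_j)$.

**Theorem 5.** *Suppose the sample has margin $\gamma$ and its coordinates are multiples of $2^{-\beta}$, where $\beta\ge1$ is an integer. Then Learn classifies the whole sample correctly, and takes*

$$O\big(d^{1/k}(k\log d)^3\log(m/\gamma)\big)$$

*steps. Moreover, there is a bound $L=\mathrm{poly}(d^k,\beta,\log(m/\gamma))$ such that the predictor has a description of at most $L$ bits. Each step, each reweighting or rescaling, and each evaluation of the predictor takes $\mathrm{poly}(mL)$ processors and time $(\log(mL))^{O(1)}$.*

The following examples instantiate Theorems 1 and 2 for constant $\epsilon$ and $\delta$.

**Example 3.1** (Polynomially many processors). *Fix $c>0$ and take $k=\lceil3/c\rceil$ in Theorem 2. The learner uses $\mathrm{poly}(d,1/\gamma)$ processors and time $O(\gamma^{-c})+(\log d)^{O(1)}$.*

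**Example 3.2** (Polylogarithmic time). *For $\gamma\le1/4$, take $k=\lceil\log(1/\gamma)/\log\log(1/\gamma)\rceil$ in Theorem 2, so that $\gamma^{-2/k}\le\log^2(1/\gamma)$. The time is $(\log(d/\gamma))^{O(1)}$, and the number of processors is*

$$\mathrm{poly}(d)\cdot(1/\gamma)^{O(\log(1/\gamma)/\log\log(1/\gamma))}.$$

**Example 3.3** (Large integer weights). *Consider a half-space over $\{\pm1\}^d$ with integer weights bounded by $W\ge2$ and no point on its boundary. After scaling it has margin $1/(dW)$. For every fixed $c>0$, Theorem 1 learns it with $\mathrm{poly}(d,\log W)$ processors in time $\tilde O(d^c\log W)$. Interior point methods give $\tilde O(\sqrt d\,\log W)$.*

### 3.3. Functions of Several Half-Spaces

Theorem 4 also applies to targets that are not half-spaces. Suppose

$$y=F\big(\mathrm{sign}\langle w_1,x\rangle,\dots,\mathrm{sign}\langle w_K,x\rangle\big),$$

where $F$ is an unknown Boolean function and the $w_j$ are unit vectors with $|\langle w_j,x\rangle|\ge\gamma$ on the support of $\mathcal D$.

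**Corollary 6.** *There is $D=O(K\log(2K)\log(1/\gamma))$ such that, with $M=d^D\log(1/\delta)/\epsilon$, these distributions can be learned with $\mathrm{poly}(M)$ examples and processors in time $(\log M)^{O(1)}$.*

For a fixed or polylogarithmic number of half-spaces, the time is polylogarithmic. The degree $D$ is the one used in the sequential algorithm of Klivans & Servedio (2008) for intersections.

## 4. Known Lower Bounds and the Parallel Time Guarantee

Three kinds of lower bounds suggest that linear classification is inherently sequential. None of them conflicts with Theorem 1.

First, finding a consistent half-space is P-complete when no margin is assumed (see Vitter & Lin, 1992). Our predictor is a two-level vote of polynomial threshold functions. Our time bound is also linear in $\log(1/\gamma)$, which is polynomially large for general half-spaces.

Second, boosting a weak learner of advantage $\gamma$ takes nearly $1/\gamma^2$ rounds, unless the number of calls per round is very large (Long & Servedio, 2013; Karbasi & Larsen, 2024). These results treat the weak learner as a black box. Match builds its predictors from the coordinates of the examples, and its guarantee concerns all sums of squares at once.

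Third, parallel convex optimization takes polynomially many rounds when the objective is accessed through a local oracle (Nemirovski, 1994; Carmon et al., 2020). Learn does not minimize a convex function of $w$, and it never computes an approximation to $w$. The target vector appears only in the potentials used for the analysis.

## 5. Including the Estimation Error

We derive Theorems 1 and 2 from Theorem 5 by Occam's razor (Blumer et al., 1987). This works because the description length $L$ is only polylogarithmic in the sample size.

*Proof of Theorem 1.* Truncate every coordinate toward zero to a multiple of $2^{-\beta}$, where $\beta=\lceil\log(2\sqrt d/\gamma)\rceil$. Each point stays in the unit ball and moves by at most $\gamma/2$, so the truncated sample has margin $\gamma/2$. Run Learn on it, and truncate test points in the same way.

By Theorem 5, the output is consistent with the sample. It belongs to a set of at most $2^{L+1}$ predictors that is fixed before the sample is drawn. The probability that some predictor in this set is consistent and has error above $\epsilon$ is at most $2^{L+1}e^{-\epsilon m}$. Since

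$$L\le\mathrm{poly}(d^k,\log(1/\gamma))\cdot(\log m)^{O(1)},$$

this probability is at most $\delta$ for some $m=\mathrm{poly}(M)$. The resource bounds follow from Theorem 5, using $k\log d\le\log M$ and $\log(m/\gamma)=O(\log M\cdot\log(1/\gamma))$. $\square$

*Proof of Theorem 2.* Let $G$ be a $d'\times d$ matrix of independent uniform signs, divided by $\sqrt{d'}$. We take $d'$ to be a power of four, so that $G$ is rational. For every fixed $z$ and $\alpha\in(0,1)$,

$$\Pr\Big[\big|\|Gz\|^2-\|z\|^2\big|>\alpha\|z\|^2\Big]\le2e^{-d'\alpha^2/12}$$

(Achlioptas, 2003). We use this as in Arriaga & Vempala (2006).

Truncate the sample as above, so that it has margin $\gamma/2$. Apply the inequality with $\alpha=\gamma/4$ to the $3m+1$ vectors $w$, $x_i$ and $w\pm x_i$. By polarization, except with probability $8m\,e^{-d'\gamma^2/192}$,

$$y_i\langle Gw,Gx_i\rangle\ge\gamma/4,\qquad\|Gw\|\le2,\qquad\|Gx_i\|\le2\qquad\text{for all }i.$$

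The points $Gx_i/2$ then lie in the unit ball and have margin $\gamma/16$. Run the learner of Theorem 1 on them, with confidence parameter $\delta/2$. Its proof uses the margin only on the sample, so it applies conditionally on $G$.

It remains to choose $d'$. Put $\Lambda=\log(1/(\gamma\epsilon\delta))$. The sample size satisfies $\log m=O(k\log d'+\Lambda)$. If $d'$ is within a factor of four of $c_0k^2\gamma^{-2}\Lambda$, then

$$\log(m/\delta)=O(k^2\Lambda\log c_0),\qquad d'\gamma^2=\Omega(c_0k^2\Lambda).$$

For a large enough constant $c_0$, the projection therefore fails with probability at most $\delta/2$. Computing it is a single matrix product. $\square$

## 6. Proofs of the Results in Sections 3.1–3.3

*Proof of Proposition 3.* Let $W=(B^+)^{1/2}$, $\psi_i=W\phi_i$ and $X_\tau=WA_\tau W$. Then $\sum_iq_i\psi_i\psi_i^\top$ is an orthogonal projection. We have $X_\tau=X_{\tau-1}+E_\tau$, where

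$$E_\tau=\sum_iq_i\big(y_i-h_\tau(\phi_i)\big)\psi_i\psi_i^\top .$$

Since $|y_i-h_\tau(\phi_i)|\le2$, the eigenvalues of $E_\tau$ lie in $[-2,2]$. Hence $\|E_\tau\|_p\le2N^{1/p}\le4$.

Put

$$\zeta_i=\psi_i^\top X_{\tau-1}^{p-1}\psi_i=\phi_i^\top(B^+A_{\tau-1})^{p-1}B^+\phi_i .$$

By definition $h_\tau(\phi_i)=\mathrm{sign}(\zeta_i)$, so

$$\mathrm{tr}\big(X_{\tau-1}^{p-1}E_\tau\big)=\sum_iq_i\big(y_i\zeta_i-|\zeta_i|\big)\le0 .$$

The function $X\mapsto\mathrm{tr}\,X^p$ is convex on symmetric matrices, with gradient $pX^{p-1}$. The last display therefore gives $\|X_{\tau-1}-E_\tau\|_p\ge\|X_{\tau-1}\|_p$. Substituting this into (1),

$$\|X_\tau\|_p^2\le\|X_{\tau-1}\|_p^2+2(p-1)\|E_\tau\|_p^2\le\|X_{\tau-1}\|_p^2+32p .$$

Thus the spectral norm of $X_T$ is at most $\sqrt{32pT}$. Every $\phi_i$ lies in the range of $B$, so $A_T=B^{1/2}X_TB^{1/2}$, and

$$-\sqrt{32pT}\,B\preceq A_T\preceq\sqrt{32pT}\,B .$$

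Finally, $A_T=T\sum_iq_i(y_i-g(\phi_i))\phi_i\phi_i^\top$. Taking the trace against $U$ proves the claim. $\square$

*Proof of Theorem 4.* We track the potential $\Psi_t=\sum_iq_i^{(t)}P_i$. Since $5/2\le\lambda\le e$, convexity gives, for all $z\in[-1,1]$,

$$\lambda^{-z}\le\frac1\lambda+\frac{\lambda-1/\lambda}{2}(1-z)\le\frac25+\frac65(1-z).$$

As $P_i\ge0$, it follows that

$$\Psi_{t+1}\le\frac25\Psi_t+\frac65\sum_iq_i^{(t)}\big(1-y_ig_t(\phi_i)\big)P_i. \tag{4}$$

Now $(1-y_ig_t(\phi_i))P_i=(y_i-g_t(\phi_i))(a_i-b_i)$, and the choice of $T$ gives $\sqrt{32p/T}\le r/12$. Apply Proposition 3 to $U$ and to $V$, and then use (2):

$$\sum_iq_i^{(t)}\big(1-y_ig_t(\phi_i)\big)P_i\le\frac r{12}\sum_iq_i^{(t)}(a_i+b_i)\le\frac1{12}\Big(\Psi_t+\sigma\sum_iq_i^{(t)}\Big).$$

Each weight grows by a factor of at most $e$ per iteration, so $\sum_iq_i^{(t)}\le e^t$. Substituting into (4) gives

$$\Psi_{t+1}\le\tfrac12\Psi_t+\tfrac1{10}e^t\sigma,$$

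and hence $\Psi_n\le2^{-n}\Psi_0+e^n\sigma$.

If $H(\phi_i)\ne y_i$, then $y_i\sum_tg_t(\phi_i)\le0$, so $q_i^{(n)}\ge\mu_i$. The sum in the theorem is therefore at most $\Psi_n$. $\square$

*Proof of Lemma 3.1.* Write $\xi_j=r^{2j-1}$. The first claim follows from $|\xi_j-v|\le\xi_j+v$ and $v\le\xi_j+v\le2$.

If $v\ge r^{2\ell}$, then $v\in[r^{2j},r^{2j-2}]$ for some $j\le\ell$. For this $j$ we have $v/\xi_j\in[r,1/r]$, so

$$\frac{|\xi_j-v|}{\xi_j+v}\le\frac{1-r}{1+r}.$$

The corresponding ratio for every other factor is at most one. This gives the bound on $b/a$, and consequently

$$\frac{a-b}{a+b}\ge\frac{(1+r)^2-(1-r)^2}{(1+r)^2+(1-r)^2}=\frac{2r}{1+r^2}\ge r .$$

If $v\le r^{2\ell}$, then $v\le\xi_j$ for all $j$. Hence $b\le a\le4^\ell\prod_j\xi_j^2=4^\ell r^{2\ell^2}$. $\square$

*Proof of Theorem 5.* Let $w$ be a unit vector with margin $\gamma$ on the sample. We show that every stage halves the potential

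$$\Phi=\sum_i\omega_i\langle w,x_i\rangle^2=w^\top Cw .$$

### Rescaling

Fix a stage $j$ and write $s_i=s(x_i)$. Each $x_i$ is nonzero and lies in the range of $C$. Hence $x_i^\top C^+x_i>0$ and

$$x_i^\top C^+x_i\le s_i^2\le4\,x_i^\top C^+x_i .$$

The normalizer of the weights $\mu_i$ therefore satisfies

$$Z=\sum_i\omega_is_i^2\le4\,\mathrm{tr}(C^+C)\le4d .$$

By Cauchy–Schwarz, $\langle w,x_i\rangle^2\le\Phi\cdot x_i^\top C^+x_i\le\Phi s_i^2$. So, with $w'=w/\sqrt\Phi$ and $z_i=x_i/s_i$, the numbers $v_i=y_i\langle w',z_i\rangle$ lie in $[0,1]$. They satisfy

$$\omega_i\langle w,x_i\rangle^2=\Phi Z\,\mu_iv_i^2. \tag{5}$$

### The errors of one stage

Let $\pi$ be the polynomial of Lemma 3.1. The functions $z\mapsto\pi(\pm\langle w',z\rangle)$ have degree at most $\ell$, so they equal $\langle u_\pm,\phi(z)\rangle$ for some vectors $u_\pm$. In Theorem 4 take $U=u_+u_+^\top$ and $V=u_-u_-^\top$. For either value of $y_i$,

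$$a_i+b_i=\pi(v_i)^2+\pi(-v_i)^2,\qquad P_i=\pi(v_i)^2-\pi(-v_i)^2 .$$

By (3), $r^{2\ell}=\theta^{10}$ and $\theta\le1/16$. Hence $2(4r^{2\ell})^\ell\le\theta^{9\ell}$. Lemma 3.1 now shows that (2) holds with $\sigma=\theta^{9\ell}$, and that $P_i\le4^\ell\le\theta^{-\ell}$.

We also have $2^{-n}=\theta^{4\ell}$ and $e^n\le\theta^{-6\ell}$. Let $I$ be the set of examples misclassified by $H_j$. Theorem 4 gives

$$\sum_{i\in I}\mu_iP_i\le2\theta^{3\ell}.$$

If $v_i\ge\theta$, then Lemma 3.1 gives $P_i\ge r\theta^{2\ell}\ge\theta^{2\ell+1}$. Since $\ell\ge5$, the examples in $I$ with $v_i\ge\theta$ have total weight at most $2\theta^{\ell-1}\le\theta^2$. All other examples in $I$ have $v_i^2\le\theta^2$. Thus $\sum_{i\in I}\mu_iv_i^2\le2\theta^2$. By (5) and $\theta^2\le1/(256d)$,

$$\sum_{i\in I}\omega_i\langle w,x_i\rangle^2\le8d\,\theta^2\,\Phi\le\frac{\Phi}{32}.$$

### Combining the stages

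The update divides the weights outside $I$ by four and multiplies those in $I$ by four. The new potential is at most $\Phi/4+\Phi/8\le\Phi/2$.

Initially $\Phi\le m$, so after $J$ stages $\Phi<\gamma^2$. Suppose the final vote erred on example $i$. Then $y_i\sum_jH_j(x_i)\le0$, so $\omega_i\ge1$ and $\Phi\ge\langle w,x_i\rangle^2\ge\gamma^2$. This is a contradiction, so the whole sample is classified correctly.

### Counting steps and bits

By the maximality of $r$, we have $r^{-2}<4(256d)^{1/k}$. Hence

$$p=O(k\log d),\qquad T=O(d^{1/k}k\log d),\qquad n=O\big(k(k+\log d)\big).$$

The number of steps is $JnT$, which is within the stated bound.

Call a rational number *short* if it has $\mathrm{poly}(d^k,\beta,J)$ bits. Since $J\ge\log m$, a sum of $m$ short numbers with a short common denominator is short. We check that every number the algorithm handles is short.

Each $\omega_i$ is a power of two whose exponent has absolute value at most $2J$. So the entries of $C$ and $C^+$ are short, and each $s_i$ is a short power of two. It can be found by comparing all candidate exponents in parallel. The features $\phi(x_i/s_i)$ are then short dyadic numbers.

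The output of Match does not change when all weights are multiplied by a positive constant, so the division by $Z$ can be omitted. The weights inside Boost then have the form $\omega_is_i^2(1+1/T)^{u}$, where $u$ is an integer with $|u|\le nT$. They have a short common denominator, namely a power of two times $(T(T+1))^{nT}$.

The matrices $B$ and $A_\tau$ are sums of the matrices $q_i\phi_i\phi_i^\top$ with integer coefficients of absolute value at most $2T$. Their entries are therefore short, and so are those of $(B^+A_\tau)^{p-1}B^+$. These bounds hold uniformly over all steps, because the last matrix affects later steps only through signs.

The predictor is described by $J$ matrices $C^+$ and $JnT$ matrices $(B^+A_\tau)^{p-1}B^+$. This gives the bound on $L$. Every step, reweighting and rescaling consists of a constant number of layers of the operations listed in Section 2. To evaluate the predictor, we compute the $J$ rescalings in parallel, then all the quadratic forms in parallel, and then two levels of votes. $\square$

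*Proof of Corollary 6.* Truncate the examples as in Section 5. This preserves the sign of every $\langle w_j,x\rangle$ and leaves its absolute value at least $\gamma/2$.

Take $\pi$ from Lemma 3.1 with $r=1/2$ and $\ell=\lceil\frac12\log(2/\gamma)\rceil$. Then $\pi(-v)^2\le\pi(v)^2/9$ on $[\gamma/2,1]$. Let $\kappa=\lceil\log_9(4K)\rceil$ and $D=K\kappa\ell$. For $\eta\in\{\pm1\}^K$ define

$$Q_\eta(x)=\prod_{j=1}^K\pi\big(\eta_j\langle w_j,x\rangle\big)^\kappa,\qquad a=\sum_{F(\eta)=1}Q_\eta^2,\qquad b=\sum_{F(\eta)=-1}Q_\eta^2 .$$

Both $a$ and $b$ are positive semidefinite quadratic forms in the monomials of degree at most $D$.

Fix an example with sign pattern $\eta^*$, and put $v_j=|\langle w_j,x\rangle|$. Then

$$a+b=\prod_j\big(\pi(v_j)^{2\kappa}+\pi(-v_j)^{2\kappa}\big)\le\Big(1+\frac1{4K}\Big)^KQ_{\eta^*}^2\le\frac43\,Q_{\eta^*}^2 .$$

Hence

$$P=y(a-b)\ge2Q_{\eta^*}^2-(a+b)\ge\tfrac12(a+b).$$

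So (2) holds with $r=1/2$ and $\sigma=0$. By Lemma 3.1, $\frac12(\gamma/2)^{2D}\le P\le2\cdot4^D$.

Run Boost once with uniform weights. By Theorem 4, it makes no error on the sample for some $n=O(D\log(2/\gamma)+\log m)$. Each call to Match takes $T=O(D\log d)$ steps. Counting bits as in Theorem 5, the predictor has a description of length $\mathrm{poly}(d^D,\log m)$. The argument of Section 5 then applies with $m=\mathrm{poly}(M)$. $\square$

## 7. Discussion

We have shown that learning a half-space does not require parallel time that is a fixed power of the inverse margin or of the dimension. With polynomially many processors the exponent can be made as small as we like, and with quasi-polynomially many the time is polylogarithmic. The latter conclusion extends to arbitrary functions of a few half-spaces. In each case the time is governed by how strongly one sum of squares dominates another at a single example. The variation in scale between examples, which is what slows down gradient methods, costs only a logarithmic factor.

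It remains open whether polylogarithmic time is possible with polynomially many processors. Our choice of degree gives time about $d^{1/k}$ with $d^{O(k)}$ features, and improving on this trade-off may require features chosen from the data. We also do not know whether a learner that must output a half-space can achieve the same time bounds.
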